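\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}[lemma]{Fact}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\bits}{\{\pm1\}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\bT}{\boldsymbol{T}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\exc}{\mathrm{excess}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\bal}{\mathrm{bal}}

\begin{document}

\title{The price of noise in learning stochastic decision trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the cost of learning {\sl stochastic decision trees} whose labels are further corrupted by Massart noise. For any constant noise rate $\eta\in(0,\frac12)$, our algorithm learns a size-$s$ tree under the uniform distribution to within $\eps$ of the Bayes optimal error in time $n^{O(\log(s/\eps)\log(1/\eps))}$. We prove a matching statistical query lower bound for $\eps\ge 1/s$. As $\eta\to\frac12$, both exponents grow like $1/\sqrt{1-2\eta}$, up to a logarithmic factor.

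The previous bound, which follows from the algorithm of Blanc, Lange, and Tan for adversarial noise, has an exponent polynomial in $1/\eps$. We show that for adversarial noise such an exponent is unavoidable. Their guarantee of $\opt+2\eta+\eps$ has statistical query complexity $n^{\log s\cdot\eps^{-\Omega(1)}}$, and meeting it in time quasipolynomial in $n$, $s$, and $1/\eps$ would give a quasipolynomial-time algorithm for parity with noise. Neither lower bound holds for trees whose stochastic nodes are all at the leaves.
\end{abstract}

\section{Introduction}

Decision trees have long served as a test case for noise-tolerant learning. For deterministic trees under the uniform distribution, the choice of noise model has little effect on the running time. A size-$s$ tree can be learned in time $n^{O(\log(s/\eps))}$ whether its labels are flipped at a fixed rate, at a bounded rate that varies with the example, or by an adversary. Only the attainable error changes.

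We study {\sl stochastic decision trees}, in which a node may toss a biased coin instead of querying a variable. These are a basic example of a probabilistic concept~\cite{KS94}. Without noise they too can be learned in time $n^{O(\log(s/\eps))}$~\cite{LMN93}; see also~\cite{CM19}. Blanc, Lange, and Tan~\cite{BLT21} showed that when an $\eta$ fraction of the sample is corrupted, error $\opt+2\eta+\eps$ is attainable in time $n^{O(\log(s/\eps)/\eps^2)}$, where $\opt$ is the Bayes optimal error. The factor $1/\eps^2$ enters at one step of their proof, where the coins are pushed down to the leaves to form a {\sl stochastic-leaf} tree.

So neither internal coins nor noise increases the running time by itself, yet the known bound for the two together is exponential in $1/\eps$. This suggests two questions:
\begin{itemize}
\item[$\circ$] Do internal coins really make noise more expensive to tolerate?
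\item[$\circ$] If so, how does the cost depend on the noise? In particular, what is it for Massart noise, which leaves the Bayes optimal classifier unchanged?
\end{itemize}

\subsection{Our results}

Throughout, examples are uniform over $\bits^n$ and labels lie in $\bits$.

\begin{definition}[Massart noise~\cite{MN06}]
Let $\bT$ be a stochastic decision tree and $\eta<\frac12$. A sample with {\sl $\eta$-Massart noise} is obtained by drawing $(x,\bT(x))$ and independently flipping the label with probability $\eta(x)$, where $\eta(\cdot)$ is an unknown function with values in $[0,\eta]$. We write $\beta:=1-2\eta$.
\end{definition}

The learner cannot tell the tree's own randomness from the noise. Moreover, the probability that a label disagrees with the Bayes optimal classifier can be arbitrarily close to $\frac12$, however small $\eta$ is. Our main result is that Bayes optimality can still be reached in time quasipolynomial in $n$, $s$, and $1/\eps$.

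\begin{theorem}[Learning stochastic decision trees with Massart noise]
\label{thm:alg}
There is an algorithm that, given $s$, $\eps\in(0,\frac12)$, $\eta<\frac12$, and samples from a size-$s$ stochastic decision tree $\bT$ with $\eta$-Massart noise, runs in time
\[ n^{O(k\log(s/\eps))},\qquad k=\Theta\Big(\frac{\log(1/(\beta\eps))}{\sqrt\beta}\Big), \]
and with high probability returns $h:\bits^n\to\bits$ with $\Pr[h(x)\ne\bT(x)]\le\opt+\eps$.
\end{theorem}

The algorithm uses only statistical queries (SQ). Among such algorithms its exponent is optimal, up to a factor of $\log(2/\beta)$, in all three parameters at once.

\begin{theorem}[Lower bound for Massart noise]
\label{thm:massart-lb}
For every $\eta_0>0$ there are $c,C>0$ such that the following holds. Suppose $\eta_0\le\eta<\frac12$, $\ 1/s\le\eps\le(\beta/2)^C$, and $n\ge C(\log s)^4/\beta$. Every SQ algorithm with the error guarantee of Theorem~\ref{thm:alg} has complexity at least
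\[ n^{c\,\log s\,\log(1/\eps)\,/\,(\sqrt\beta\,\log(2/\beta))}. \]
\end{theorem}

For instance, when $s=1/\eps=n$ and $\eta=0.01$, the SQ complexity is $n^{\Theta(\log^2 n)}$. It drops to $n^{\Theta(\log n)}$ if either the internal coins or the noise is removed.

Our last result concerns stronger noise. Under {\sl $\eta$-agnostic noise} the labels may be changed by any rule that changes a random sample's label with probability at most $\eta$. The {\sl $K$-sparse noisy parity problem} is to distinguish uniformly random labels from labels given by an unknown parity of $K$ out of $n$ variables, each flipped with probability $\frac14$. To our knowledge, the fastest algorithms for it take time $n^{\Omega(K)}$ when $K\le\sqrt n$~\cite{Val15}, and time $2^{\Omega(n/\log n)}$ when $K$ is unrestricted~\cite{BKW03}.

\begin{theorem}[Lower bound for agnostic noise]
\label{thm:agnostic-lb}
For every sufficiently small $\eps$ and every $s\ge1/\eps$, there are $\eta=\Theta(\eps^{8/11})$ and $K=\Theta(\eps^{-2/11}\log s)$ such that the following holds for all $n\ge K$. Let $\mathcal A$ learn size-$s$ stochastic decision trees on $2n$ variables to error $\opt+2\eta+\eps$ under $\eta$-agnostic noise.
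\begin{itemize}
\item[$\circ$] If $\mathcal A$ runs in time $t$, then $K$-sparse noisy parity on $n$ variables can be solved in time $\mathrm{poly}(t,n,1/\eps)$.
\item[$\circ$] If $\mathcal A$ is an SQ algorithm and $n\ge K^2$, then its complexity is $n^{\Omega(K)}$.
\end{itemize}
\end{theorem}

In a large sample with $\eta$-agnostic noise, with high probability at most an $\eta+\eps/3$ fraction of the labels are changed. Theorem~\ref{thm:agnostic-lb} therefore also applies to the corruption model of~\cite{BLT21}, and shows that their main theorem needs a polynomial in $1/\eps$ in its exponent. Both of our lower bounds allow the learner to know $\eta$ and to return an improper, stochastic hypothesis.

\subsubsection{Summary and comparison with prior work}

Table~\ref{table} shows that internal coins separate three noise models that have the same cost for stochastic-leaf trees.

\begin{table}[h]
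\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|c|}
\hline
Noise & Error & Stochastic-leaf trees & Stochastic trees\\ \hline\hline
Fixed flip rate & $\opt+\eps$ & $n^{O(\log s)}$ & $n^{O(\log s)}$~\cite{LMN93}\\ \hline
Massart & $\opt+\eps$ & $n^{O(\log s)}$ & $n^{O(\log s/\eps^2)}$ via~\cite{BLT21}\\
 & & & $n^{\Theta(\log s\,\log(1/\eps))}$ ({\bf this work})\\ \hline
Agnostic or & $\opt+2\eta+\eps$ & $n^{O(\log s)}$ & $n^{O(\log s/\eps^2)}$~\cite{BLT21}\\
adversarial & & & $n^{\Omega(\log s/\eps^{2/11})}$ ({\bf this work})\\ \hline
\end{tabular}
\caption{Complexity for $\eps\ge1/s$. In the first two rows the noise rate is a constant in $(0,\frac12)$. Lower bounds are in the SQ model.}
\label{table}
\end{table}

The stochastic-leaf column and the earlier Massart bound come from minimizing empirical error over all trees of a given depth, as in~\cite{BLT21}. This works under Massart noise because the noise multiplies the excess error of every hypothesis by a factor in $[\beta,1]$. Unlike theirs, our hypothesis is not a tree. Proposition~\ref{prop:proper} shows that it cannot be: even without noise, a tree hypothesis may need size $s^{\Omega(1/\eps^2)}$.

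The closest analogue of our picture is for Gaussian halfspaces, where Diakonikolas, Kane, Kontonis, Tzamos, and Zarifis~\cite{DKKTZ22} found an exponent of $\Theta(\log(1/\eps))$ under Massart noise, against $\Theta(1/\eps^2)$ under agnostic noise. Massart-type noise for a stochastic target was studied by Chen, Koehler, Moitra, and Yau~\cite{CKMY20}, and then in~\cite{CKST24}, for generalized linear models. There the adversary may remove any amount of the model's noise, and the learner competes with the error rate before its removal. For deterministic targets, low-degree approximation is enough to reach error $2\eta+\eps$ under adversarial noise~\cite{KSTV25}, and stochastic hypotheses can reach $\eta+\eps$~\cite{Bla26,KSTV26}. Theorem~\ref{thm:agnostic-lb} shows that for stochastic targets, a low-degree mean function does not give a comparably fast algorithm.

\subsection{Our techniques}

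Massart noise multiplies the tree's mean function $f$ by an arbitrary function with values in $[\beta,1]$. The product has no useful structure, so we do not try to learn it. Theorem~\ref{thm:alg} has two parts.
\begin{itemize}
\item[$\circ$] {\sl A certificate for wrong signs.} Consider the inputs on which a predictor guesses that the label has mean about $v>0$. The guess is too high wherever $f$ is well below $v$, and too low wherever $f$ is well above $v/\beta$. An odd Chebyshev polynomial in $f$ is small between these two values, has the sign of the prediction error outside them, and is large wherever $f<0$.
\item[$\circ$] {\sl Calibration on subcubes.} A polynomial in $f$ is a combination of subcube indicators. If the prediction error is uncorrelated with all subcubes on each level set of the predictor, then it is uncorrelated with the certificate, and so the predicted signs are nearly optimal.
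\end{itemize}
The second part is the multicalibration algorithm of H\'ebert-Johnson, Kim, Reingold, and Rothblum~\cite{HKRR18}; rounding such a predictor to obtain a classifier follows~\cite{GKRSW22}. Chebyshev polynomials were used to certify the suboptimality of a halfspace in~\cite{DKTZ20}. Those certificates are nonnegative reweightings. Ours changes sign, and it relies on the fact that the noise can never make a label more reliable.

For the lower bounds we make the noisy mean equal to a constant plus terms of high degree, which is the standard way to hide from statistical queries~\cite{BFJKMR94,DFTWW15}. In Theorem~\ref{thm:massart-lb}, $f$ is negative on a rare set, and we cancel its low-degree trace with a correction small enough to pass as Massart noise. This is in the spirit of the corrections to dual polynomials in~\cite{RS10}. In Theorem~\ref{thm:agnostic-lb}, many different trees can all be corrupted to the same noisy parity on a small subcube. A learner must hedge on that subcube, but cannot afford to hedge everywhere, so it has to detect the parity.

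\subsection{Preliminaries}

Logarithms are to base $2$, $\sign(0)=1$, $\chi_S(x)=\prod_{i\in S}x_i$, and $\langle g,g'\rangle=\E[g(x)g'(x)]$. We assume $n\ge2$. The {\sl size} of a tree is its number of leaves. Its {\sl mean function} is $f(x):=\E[\bT(x)]\in[-1,1]$. Summing over leaves, a tree of size $s$ has
\begin{equation}
\label{eq:leaves}
f=\sum_{i=1}^{s}c_i\Ind_{C_i},\qquad |c_i|\le1,
\end{equation}
where each $C_i$ is a (possibly empty) subcube. We identify a stochastic hypothesis with its mean $h:\bits^n\to[-1,1]$. Its error is $\frac12(1-\langle h,f\rangle)$, so
\[ \exc_f(h):=\Pr[h(x)\ne\bT(x)]-\opt=\tfrac12\,\E\big[|f|-hf\big]. \]
The integrand is nonnegative.

The distribution of a noisy sample $(x,y)$ is determined by its {\sl label mean} $\nu(x):=\E[y\mid x]$. Massart noise produces exactly those $\nu$ of the form $\gamma f$ with $\gamma:\bits^n\to[\beta,1]$. Agnostic noise produces exactly those with $\E|\nu-f|\le2\eta$.

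An {\sl SQ algorithm of complexity $q$}~\cite{Kea98} adaptively asks for the expectations of at most $q$ functions of $(x,y)$ with values in $[-1,1]$, and receives each to within $\pm1/q$. In our lower bounds, a learner must succeed with probability $0.999$, and its running time includes the time to evaluate its hypothesis.

Fix a label mean $\nu_0$. The {\sl reference run} of an SQ algorithm answers every query with its exact value under $\nu_0$. The {\sl lazy oracle} for $\nu$ gives that same answer whenever it is valid for $\nu$, and otherwise gives the exact value under $\nu$.

\begin{fact}[Hiding from statistical queries]
\label{fact:sq}
Let $\nu$ be random, with $\E_\nu[\langle\phi,\nu-\nu_0\rangle^2]\le\xi$ for every $\phi:\bits^n\to[-1,1]$. With probability at least $1-q^3\xi$, the run of a complexity-$q$ algorithm with the lazy oracle for $\nu$ coincides with its reference run on the same random coins.
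\end{fact}

\begin{proof}
Fix the coins. Each query of the reference run can be written as $\phi_0(x)+y\phi(x)$ with $|\phi|\le1$. Its values under $\nu$ and $\nu_0$ differ by $\langle\phi,\nu-\nu_0\rangle$, which exceeds $1/q$ in magnitude with probability at most $q^2\xi$. Take a union bound.
\end{proof}

Finally, for even $m\ge2$ we write $p_m:=\binom{m}{m/2}2^{-m}$ and use the standard bounds $\frac1m\le\frac{1}{\sqrt{2m}}\le p_m\le\frac12$.

\section{Certifying wrong signs with low-degree polynomials}

Let $k$ be the smallest odd integer with $k\ge\log(4/(\beta\eps))/\sqrt\beta$, and let $\theta:=\beta\eps/2$.

\begin{definition}[Buckets]
The set $\mathcal I$ of {\sl buckets} consists of the interval $(-\theta,\theta)$, together with the intervals $[v,2v)$ and $(-2v,-v]$ for all $v\in\{\theta,2\theta,4\theta,\dots\}$ with $v\le1$.
\end{definition}

The buckets are disjoint and cover $[-1,1]$, and $|\mathcal I|\le2\log(2/\theta)+1\le3k$. The {\sl weight} of a univariate polynomial is the sum of the absolute values of its coefficients.

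\begin{lemma}[Certificate for wrong signs]
\label{lem:cert}
For each $I\in\mathcal I$ there is a polynomial $\psi_I$ of degree at most $k$ and weight at most $(15/\eps)^k$ such that, for all $u\in I\cap[-1,1]$, $t\in[-1,1]$, and $\gamma\in[\beta,1]$,
\begin{equation}
\label{eq:cert}
(\gamma t-u)\,\psi_I(t)\ \ge\ \tfrac12\big(|t|-\sign(u)\,t\big)-\tfrac\eps2 .
\end{equation}
\end{lemma}

\begin{proof}
For $I=(-\theta,\theta)$ take $\psi_I(t):=t/\theta$, which has weight $2/(\beta\eps)\le2^k$. Then
\[ (\gamma t-u)\,t/\theta\ \ge\ 2t^2/\eps-|t|\ \ge\ |t|-\eps/2 \]
by the AM--GM inequality, which implies~\eqref{eq:cert}.

Now let $I=[v,2v)$. The increasing affine map
\[ A(t):=\frac{2\beta t/v-(2+\beta)}{2-\beta} \]
sends $[v,2v/\beta]$ onto $[-1,1]$ and satisfies $A(0)\le-(1+\beta)$. Set $\psi_I(t):=\frac\eps2P_k(A(t))$, where $P_k$ is the degree-$k$ Chebyshev polynomial of the first kind. Recall that $P_k$ is odd, is bounded by $1$ in magnitude on $[-1,1]$, and satisfies $P_k(w)\ge\frac12(w+\sqrt{w^2-1})^k$ for $w\ge1$. In particular, for $w\ge1+\beta$,
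\[ P_k(w)\ \ge\ \tfrac12(1+\sqrt\beta)^k\ \ge\ 2^{k\sqrt\beta-1}\ \ge\ 2/(\beta\eps). \]
The right side of~\eqref{eq:cert} is $|t|-\eps/2$ for $t<0$, and $-\eps/2$ for $t\ge0$. There are four cases.
\begin{enumerate}
\item If $t<0$, then $\gamma t-u\le-\beta|t|$ and $\psi_I(t)\le-1/\beta$. The product is at least $|t|$.
\item If $0\le t<v$, then $\gamma t-u$ and $\psi_I(t)$ are both negative.
\item If $v\le t\le2v/\beta$, then $|\psi_I(t)|\le\eps/2$. Also $|\gamma t-u|\le1$, since $\gamma t,u\in[0,1]$.
\item If $t>2v/\beta$, then $\gamma t-u$ and $\psi_I(t)$ are both positive.
\end{enumerate}
In each case~\eqref{eq:cert} holds. The weight of $A$ is at most $2\beta/\theta+3\le7/\eps$. Weight is subadditive and submultiplicative, so the recurrence $P_{j+1}(A)=2AP_j(A)-P_{j-1}(A)$ shows by induction that $P_j(A)$ has weight at most $(15/\eps)^j$.

For the reflected bucket $-I$, take $\psi_{-I}(t):=-\psi_I(-t)$.
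\end{proof}

\section{A simple boosting algorithm for calibrating on subcubes}

\begin{definition}[Calibration on subcubes]
For $g:\bits^n\to[-1,1]$, a bucket $I$, and a subcube $C$, let
\[ \Delta_g(I,C):=\E\big[(y-g(x))\,\Ind[g(x)\in I]\,\Ind_C(x)\big], \]
where $(x,y)$ is a noisy sample. We call $g$ {\sl $\tau$-calibrated} if $|\Delta_g(I,C)|\le\tau$ for all $I$ and all $C$.
\end{definition}

The procedure in Figure~\ref{fig:calibrate} is that of~\cite{HKRR18}, run with our buckets. We include its analysis for completeness. We take $\tau\le1/|\mathcal I|$ to be a power of $2$.

\begin{figure}[h]
\centering
\fbox{\begin{minipage}{0.92\linewidth}
\textsc{Calibrate}$(\tau)$:
\begin{enumerate}
\item Initialize $g\equiv0$.
\item Using fresh samples, estimate $\Delta_g(I,C)$ to within $\pm\tau/4$ for every bucket $I$ and every subcube $C$ that fixes at most $\log(2/\tau)$ variables.
\item If all estimates have magnitude at most $3\tau/4$, return $g$.
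\item Otherwise, pick $(I,C)$ whose estimate has larger magnitude, and let $\sigma$ be its sign. Add $\sigma\tau/2$ to $g(x)$ for all $x\in C$ with $g(x)\in I$, clip the result to $[-1,1]$, and go to Step 2.
\end{enumerate}
\end{minipage}}
\caption{The function $g$ is stored as the list of updates, and is evaluated by replaying them.}
\label{fig:calibrate}
\end{figure}

\begin{lemma}[Correctness of \textsc{Calibrate}]
\label{lem:correct}
If all estimates are accurate, then \textsc{Calibrate}$(\tau)$ makes at most $4/\tau^2$ updates and returns a $\tau$-calibrated function.
\end{lemma}

\begin{proof}
At an update we have $\sigma\Delta_g(I,C)\ge\tau/2$. Before clipping, the potential $\E[(\nu-g)^2]$ therefore drops by at least $\tau\sigma\Delta_g(I,C)-\tau^2/4\ge\tau^2/4$. Clipping cannot increase it, and it starts at a value of at most $1$. On termination, every tested pair has $|\Delta_g(I,C)|\le\tau$. So does every untested pair, because its subcube has measure at most $\tau/2$ and $|y-g(x)|\le2$.
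\end{proof}

\begin{lemma}[Efficiency of \textsc{Calibrate}]
\label{lem:efficient}
\textsc{Calibrate}$(\tau)$ can be run with failure probability $\delta$ using $\mathrm{poly}(1/\tau)\cdot\log(n/\delta)$ samples and time $n^{O(\log(1/\tau))}\cdot\mathrm{polylog}(1/\delta)$. It can also be run as an SQ algorithm of complexity $n^{O(\log(1/\tau))}$.
\end{lemma}

\begin{proof}
We halt after $4/\tau^2+1$ rounds. Each round makes at most $|\mathcal I|\,(2n+1)^{\log(2/\tau)}$ estimates. Each estimate is the mean of a function with values in $[-2,2]$ that can be evaluated in time $\mathrm{poly}(n,1/\tau)$. The sample bound follows from Hoeffding's inequality and a union bound.
\end{proof}

\section{Learning with Massart noise: proof of Theorem~\ref{thm:alg}}

Let $\tau$ be the largest power of $2$ with $\tau\le\frac{\eps}{6k}\big(\frac{\eps}{15s}\big)^k$. The algorithm computes $g=\textsc{Calibrate}(\tau)$ and returns $h:=\sign(g)$. Since $\log(1/\tau)=O(k\log(s/\eps))$, Lemmas~\ref{lem:correct} and~\ref{lem:efficient} show that it uses
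\[ (s/\eps)^{O(k)}\log(n/\delta)\ \text{ samples}\qquad\text{and}\qquad n^{O(k\log(s/\eps))}\cdot\mathrm{polylog}(1/\delta)\ \text{ time}, \]
and that $g$ is $\tau$-calibrated with probability at least $1-\delta$. Assume that it is.

An intersection of subcubes is a subcube. By~\eqref{eq:leaves}, $f^j$ is thus a sum of $s^j$ subcube indicators with coefficients in $[-1,1]$. Hence for every bucket $I$ and every $0\le j\le k$,
\begin{equation}
\label{eq:powers}
\big|\E\big[(\nu-g)\,\Ind[g\in I]\,f^j\big]\big|\le s^k\tau .
\end{equation}
Apply Lemma~\ref{lem:cert} at each input $x$, with $t=f(x)$, $u=g(x)$, and $\gamma t=\nu(x)$. Averaging over $x$ and then using~\eqref{eq:powers},
\[
\exc_f(h)\ \le\ \frac\eps2+\sum_{I\in\mathcal I}\E\big[(\nu-g)\,\Ind[g\in I]\,\psi_I(f)\big]
\ \le\ \frac\eps2+3k\Big(\frac{15}{\eps}\Big)^ks^k\tau\ \le\ \eps .
\]
This proves Theorem~\ref{thm:alg}.\qed

\begin{remark}[Arbitrary distributions]
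Uniformity was used only to ignore subcubes that fix many variables. If $\bT$ queries at most $d$ variables on every path, then~\eqref{eq:powers} involves only subcubes that fix at most $kd$ variables. Testing these in Step 2 gives error $\opt+\eps$ under {\sl every} distribution on examples, in time $n^{O(kd)}(s/\eps)^{O(k)}$.
\end{remark}

We close this section by showing that no proper learner is as fast. The same statement shows that the size bound $s^{O(1/\eps^2)}$ for the approximating trees of~\cite{BLT21} is tight.

\begin{proposition}[Tree hypotheses must be large]
\label{prop:proper}
Let $\eps\le\frac1{10}$, $s\ge\eps^{-4}$, and $n\ge\eps^{-2}\log s$. There is a stochastic decision tree of size at most $s$ for which every tree hypothesis with error at most $\opt+\eps$ has size $s^{\Omega(1/\eps^2)}$.
\end{proposition}

\begin{proof}
Let $m:=\lfloor1/(100\eps^2)\rfloor$ and $\ell:=\lfloor\log(s/m)\rfloor=\Theta(\log s)$, and fix disjoint sets $S_1,\dots,S_m$ of size $\ell$. The target outputs $\chi_{S_i}(x)$ for a random $i$, so $f=\frac1m\sum_i\chi_{S_i}$. Let $h$ be a tree with $L$ leaves and $\exc_f(h)\le\eps$. By fixing its coins we may assume it is deterministic. Khintchine's inequality gives $\E|f|\ge1/\sqrt{2m}$, so $\langle h,f\rangle\ge1/(2\sqrt m)$.

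Let $M_i$ be the mean of $\chi_{S_i}$ conditioned on the leaf of $h$ that $x$ reaches. The coordinates remain independent under this conditioning, so $\E[M_iM_j]=\E[\chi_{S_i}\chi_{S_j}]=0$ for $i\ne j$. Also $M_i=0$ unless all of $S_i$ was queried. The expected number of variables queried equals the entropy of the leaf, which is at most $\log L$. Hence
\[ \frac1{4m}\le\langle h,f\rangle^2\le\frac1{m^2}\sum_i\E[M_i^2]\le\frac{\log L}{m^2\ell}, \]
and $\log L\ge m\ell/4$.
\end{proof}

\section{A lower bound for Massart noise: proof of Theorem~\ref{thm:massart-lb}}

We first build a hard instance on a small number of bits, and then replace each bit by a hidden parity. Implicit constants in this section depend on $\eta_0$.

\subsection{A target whose noisy mean looks constant}

Let $m$ be the largest even integer with $m^2\le\max\{4,1/\beta\}$, so that $\frac1{2\sqrt\beta}\le m\le\frac2{\sqrt\beta}$. Set
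\[ a:=4/m^2,\qquad \alpha:=\eta_0/6\le1/12,\qquad b:=\lceil(3/\alpha)^{2/\alpha}\rceil . \]
Let $J\ge1$ and $N:=Jbm$. We divide $z\in\bits^N$ into $J$ {\sl blocks}, each consisting of $b$ {\sl rows} of $m$ bits. Write $\bar z_{j,i}$ for the average of row $i$ of block $j$. A row is {\sl balanced} if its average is $0$, and a block is {\sl balanced} if all its rows are. We call $z$ {\sl typical} if fewer than $\alpha J$ of its blocks are balanced. Define
\[ F_j(z):=1-\prod_{i=1}^b\big(1-\bar z_{j,i}^{\,2}\big),\qquad F(z):=\frac1J\sum_{j=1}^JF_j(z)-\frac a2 . \]
An unbalanced row has $\bar z_{j,i}^{\,2}\ge a$. So $F_j=0$ if block $j$ is balanced, and $F_j\in[a,1]$ otherwise. Therefore
\begin{equation}
\label{eq:F}
F\ge a(\tfrac12-\alpha)\ \text{ at typical points},\qquad F=-\tfrac a2\ \text{ when all blocks are balanced}.
\end{equation}
We also have, at every point,
\begin{equation}
\label{eq:betaF}
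-\tfrac a2\ \le\ \beta F\ \le\ a(\tfrac12-3\alpha).
\end{equation}
The first inequality is immediate. For the second, if $m=2$ then $a=1$ and $\beta F\le\beta/2\le\frac12-\eta_0$. If $m\ge4$ then $\beta F\le\beta\le a/4$.

Let $\kappa:=a(\frac12-2\alpha)$. At typical points, \eqref{eq:F} and~\eqref{eq:betaF} show that Massart noise can turn $F$ into any value within $\alpha a$ of $\kappa$. The next lemma uses this room to conceal the remaining points.

\begin{lemma}[Concealing the atypical points]
\label{lem:conceal}
There is a function $\gamma:\bits^N\to[\beta,1]$ such that $U:=\gamma F-\kappa$ satisfies $|U|\le1$ and has no nonzero Fourier coefficient of degree less than $\alpha Jm/2$.
\end{lemma}

\begin{proof}
Let $\bal_j$ be the indicator that block $j$ is balanced. We first split $\bal_j$ into a high-degree part and a small part. Let $\chi_{j,i}$ be the product of the bits in row $i$ of block $j$, multiplied by $(-1)^{m/2}$ so that it equals $1$ when the row is balanced. Define
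\[ \omega_j:=\frac1b\sum_{i=1}^b\chi_{j,i}\prod_{i'\ne i}\Ind[\bar z_{j,i'}=0],\qquad \rho_j:=\bal_j-\omega_j . \]
Every Fourier monomial of $\omega_j$ contains an entire row, and so has degree at least $m$. The value of $\omega_j$ is $1$ on a balanced block, $\pm1/b$ if exactly one row is unbalanced, and $0$ otherwise. Thus $\rho_j$ vanishes when block $j$ is balanced, and $|\rho_j|\le1/b$ always.

Let $G$ equal $\beta F-\kappa$ at atypical points and $0$ at typical points. By~\eqref{eq:betaF}, $|G|\le a$. The value of $G$ does not change when one balanced block is replaced by another. Grouping points by their set $B$ of balanced blocks, we can therefore write
\[ G=\sum_{|B|\ge\alpha J}G_B\prod_{j\in B}\bal_j=\sum_{|B|\ge\alpha J}\ \sum_{D\subseteq B}G_B\prod_{j\in D}\omega_j\prod_{j\in B\setminus D}\rho_j . \]
Here $G_B$ depends only on the blocks outside $B$, vanishes if any of them is balanced, and satisfies $|G_B|\le a$.

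Let $H$ be the sum of the terms with $|D|<\alpha J/2$. Such a term vanishes unless every balanced block lies in $D$, so $H$ is supported on typical points. Each of these terms has at least $\alpha J/2$ factors $\rho_j$, and there are at most $3^J$ terms. Hence
\[ |H|\le3^J\,b^{-\alpha J/2}\,a\le\alpha^Ja\le\alpha a . \]
Put $U:=G-H$. Each term of $U$ is a product of functions on disjoint sets of variables, at least $\alpha J/2$ of which are $\omega_j$'s. So all its monomials have degree at least $\alpha Jm/2$. Since $G$ and $H$ have disjoint supports, $|U|\le a\le1$.

At atypical points $\kappa+U=\beta F$. At typical points $\kappa+U$ is within $\alpha a$ of $\kappa$, so it lies in $[\beta F,F]$. In both cases $\kappa+U=\gamma F$ for some $\gamma\in[\beta,1]$.
\end{proof}

\subsection{Hiding the target}

Let $J$ and then $\ell$ be the largest integers such that
\begin{equation}
\label{eq:params}
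\eps\le\tfrac1{100}\,2^{-b}\,m^{-2-bJ}\qquad\text{and}\qquad 2Jm^{2b}4^{b\ell}\le s .
\end{equation}
We have $s\ge1/\eps\ge(2/\beta)^C\ge m^C$. For $C$ large enough, this gives $J,\ell\ge1$, with $J=\Theta(\log(1/\eps)/\log m)$ and $\ell=\Theta(\log s)$. The assumption on $n$ then gives $n\ge(N\ell)^2$.

Choose a uniformly random sequence of disjoint sets $S_1,\dots,S_N\subseteq[n]$ of size $\ell$, and independent uniform signs $\sigma_1,\dots,\sigma_N$. Define $z(x)_i:=\sigma_i\chi_{S_i}(x)$. For every choice of sets and signs, $z(x)$ is uniform on $\bits^N$. Let
\[ f(x):=2^{-b}F(z(x)),\qquad \nu(x):=2^{-b}\big(\kappa+U(z(x))\big),\qquad \nu_0:\equiv2^{-b}\kappa . \]
By Lemma~\ref{lem:conceal}, $\nu$ arises from $f$ by $\eta$-Massart noise. We verify three more things.

\paragraph{The target is a small tree.}
The tree picks a random block. In each row $i$ of that block it picks two independent random positions and computes the bits $w_i,w_i'$ of $z(x)$ there, using at most $2b\ell$ queries in total. It then outputs a random sign with mean
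\[ 2^{-b}\Big(1-\prod_{i=1}^b(1-w_iw_i')-\frac a2\Big)\in[-1,1]. \]
Since $\E[w_iw_i']$ is the squared average of the row, the mean function is $f$. The size is at most $2Jm^{2b}4^{b\ell}\le s$.

\paragraph{Queries do not see it.}
Let $d:=\alpha Jm/2$ and $\phi:\bits^n\to[-1,1]$. For $V\subseteq[N]$, the set $S_V:=\bigcup_{i\in V}S_i$ is a uniformly random set of size $|V|\ell\le\sqrt n$. Parseval's identity gives $\E[\widehat\phi(S_V)^2]\le\binom n{|V|\ell}^{-1}\le n^{-|V|\ell/2}$. Averaging over the signs removes all cross terms, so
\[ \E\big[\langle\phi,\nu-\nu_0\rangle^2\big]=4^{-b}\sum_{|V|\ge d}\widehat U(V)^2\,\E\big[\widehat\phi(S_V)^2\big]\le n^{-d\ell/2}. \]

\paragraph{A fixed hypothesis rarely succeeds.}
Fix $h$, and let $e:=(1-h)/2$ be the probability that it outputs $-1$. Let $R$ be the set of $x$ for which all blocks of $z(x)$ are balanced. Its measure is always $p_m^{bJ}\ge m^{-bJ}$. By~\eqref{eq:F}, we have $f\ge2^{-b}m^{-2}$ when $z(x)$ is typical, and $f\le-2^{-b}m^{-2}$ on $R$. If $\exc_f(h)\le\eps$, then~\eqref{eq:params} implies
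\[ \E\big[e\cdot\Ind[z(x)\text{ is typical}]\big]\le0.01\qquad\text{and}\qquad\E[e\mid R]\ge0.99 . \]
By Markov's inequality, $z(x)$ is atypical with probability at most $2^{-b}/\alpha\le0.01$. So $h$ can never succeed unless $\E[e]\le0.02$. Over the random signs, every $x$ is equally likely to lie in $R$, so the average of $\E[e\mid R]$ is $\E[e]$. A second use of Markov's inequality shows that $h$ succeeds with probability at most $0.03$.

\medskip
The output of the reference run is independent of the sets and signs. By Fact~\ref{fact:sq}, an algorithm of complexity $q$ therefore succeeds with probability at most $0.03+q^3n^{-d\ell/2}$. Hence $q\ge n^{\Omega(d\ell)}$, and
\[ d\ell=\Omega(Jm\ell)=\Omega\Big(\frac{\log s\,\log(1/\eps)}{\sqrt\beta\,\log(2/\beta)}\Big). \]
This proves Theorem~\ref{thm:massart-lb}.\qed

\section{A lower bound for agnostic noise: proof of Theorem~\ref{thm:agnostic-lb}}

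Let $m$ be the largest multiple of $4$ with $\eps\le m^{-11/2}/700$. We assume $\eps$ is small enough that $m\ge24$. Let $\ell$ be the largest integer with $2m^24^\ell\le s$. Since $s\ge1/\eps$, we have $\ell=\Theta(\log s)$. Let $r$ be the smallest integer with $2^r\ge120m^3$, and note that $r\le m$. Set
\[ K:=m\ell,\qquad p:=p_m,\qquad\lambda:=m^{-2},\qquad\pi:=2^{-r},\qquad\eta:=\lambda\pi(m-2)/2 . \]
Then $K$ and $\eta$ have the stated orders. From $\pi>1/(240m^3)$ and $p\ge1/\sqrt{2m}$ we get
\begin{equation}
\label{eq:eps}
\eps<\lambda\pi p/2\le\eta .
\end{equation}

Let $S$ be a set of $K$ of the first $n$ variables. Let $Q$ be one of the $2^r$ subcubes obtained by fixing the last $r$ of the $2n$ variables. We compare the label means
\[ \nu_0:\equiv\lambda p\qquad\text{and}\qquad\nu_{S,Q}:=\lambda\,(p+2\cdot\Ind_Q\,\chi_S). \]
For a hypothesis $h$, write $\bar h_Q:=\E[h\mid Q]$. We show that this one number tells the two cases apart.

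\begin{lemma}[Without a parity, the learner commits]
\label{lem:null}
Run $\mathcal A$ on $\nu_0$, and choose $Q$ uniformly and independently. With probability at least $0.89$, the output satisfies $\bar h_Q\ge1-p/(2m)$.
\end{lemma}

\begin{proof}
The function $\nu_0$ is the mean of a tree consisting of a single coin. So with probability $0.999$,
\[ \tfrac12\lambda p\,(1-\E[h])=\exc_{\nu_0}(h)\le2\eta+\eps\le\tfrac32\lambda\pi m . \]
In that case $1-\E[h]\le1/(40m^2p)\le p/(20m)$. The average over $Q$ of the nonnegative quantity $1-\bar h_Q$ is $1-\E[h]$, so the lemma follows from Markov's inequality.
\end{proof}

\begin{lemma}[With a parity, the learner hedges]
\label{lem:planted}
Fix $S$ and $Q$, and run $\mathcal A$ on $\nu_{S,Q}$. With probability at least $0.67$, the output satisfies $\bar h_Q<1-p/m$.
\end{lemma}

\begin{proof}
Split $S$ into sets $S_1,\dots,S_m$ of size $\ell$. For $\sigma\in\bits^m$ with $\prod_i\sigma_i=1$, define
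\[ z_i:=\sigma_i\chi_{S_i},\qquad Z:=z_1+\dots+z_m,\qquad f_\sigma:=\lambda\big(p+\Ind_Q\,(2-Z^2)\big). \]
Each $f_\sigma$ is the mean function of the following tree. First test whether $x\in Q$, and if not, output a random sign with mean $\lambda p$. If $x\in Q$, then with probability $1-1/m$ output $-z_iz_j$ for a random pair $i\ne j$, and otherwise output a random sign with mean $(p+2-m)/m$. The size is at most $2r+m^24^\ell+2\le s$.

Next we claim that every $f_\sigma$ can be corrupted to $\nu_{S,Q}$. We have
\[ \nu_{S,Q}-f_\sigma=\lambda\,\Ind_Q\,(Z^2-2+2\chi_S). \]
If $Z=0$, then $\chi_S=\prod_iz_i=(-1)^{m/2}=1$. Otherwise $Z^2\ge4$. So the difference is nonnegative everywhere, and $\E|\nu_{S,Q}-f_\sigma|=\lambda\pi(m-2)=2\eta$. Hence, for each $\sigma$, the output $h$ satisfies $\exc_{f_\sigma}(h)\le2\eta+\eps$ with probability $0.999$.

Now fix any $h$ with $\bar h_Q\ge1-p/m$. On $Q$ we have $f_\sigma=-\lambda W$, where $W:=Z^2-2-p$. Since $W$ is negative only when $Z=0$, which has probability $p$,
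\[ \E|W|=(m-2-p)+2p(2+p)\ge m-2+3p . \]
Moreover,
\[ \E[hW\mid Q]=\bar h_Q\,(m-2-p)+X(\sigma)\ge m-2-2p+X(\sigma), \]
where $X(\sigma):=\sum_{i\ne j}\sigma_i\sigma_j\,\E[h\chi_{S_i}\chi_{S_j}\mid Q]$. Whenever $X(\sigma)\ge0$, the inputs in $Q$ alone give
\[ \exc_{f_\sigma}(h)\ge\tfrac12\lambda\pi\big(2(m-2)+p\big)=2\eta+\tfrac12\lambda\pi p>2\eta+\eps, \]
where the last step is~\eqref{eq:eps}.

It remains to show that $X(\sigma)\ge0$ for a constant fraction of the allowed $\sigma$. A uniform $\sigma$ with product $1$ is $8$-wise independent. Thus $\E[X]=0$, and Bonami's inequality for quadratic polynomials~\cite[Chapter 9]{OD14} gives $\E[X^4]\le81\,\E[X^2]^2$. If $X$ is not identically zero, the H\"older and Cauchy--Schwarz inequalities give
\[ \tfrac19\|X\|_2\le\E|X|=2\,\E\big[X\,\Ind[X\ge0]\big]\le2\|X\|_2\sqrt{\Pr[X\ge0]} . \]
So in all cases $\Pr[X\ge0]\ge1/324$. The distribution of the output does not depend on $\sigma$, and hence $\Pr[\bar h_Q\ge1-p/m]\le324\cdot0.001<0.33$.
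\end{proof}

\paragraph{The reduction.}
We are given samples $(x,y)$ on $n$ variables whose label mean is either $0$ or $\chi_S/2$. Choose $Q$ at random. Extend each example with $n$ fresh uniform bits, and give it a new random label with mean $\lambda(p+4y\cdot\Ind_Q)$. The resulting label mean is $\nu_0$ in the first case, regardless of $Q$, and $\nu_{S,Q}$ in the second.

Run $\mathcal A$, and estimate $\bar h_Q$ to within $p/(5m)$ with probability $0.99$. Report a parity if the estimate is below $1-3p/(4m)$. By Lemmas~\ref{lem:null} and~\ref{lem:planted}, this happens with probability at most $0.12$ in the first case and at least $0.66$ in the second. Repetition amplifies the gap.

\paragraph{The SQ bound.}
Choose $S$ and $Q$ uniformly. For $|\phi|\le1$, Parseval's identity applied to $\phi\Ind_Q$ gives
\[ \E\big[\langle\phi,\nu_{S,Q}-\nu_0\rangle^2\big]\le\tbinom nK^{-1}\le n^{-K/2}. \]
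Lemma~\ref{lem:null} applies to the reference run. Lemma~\ref{lem:planted} applies to the run with the lazy oracle, since that oracle does not depend on $\sigma$. By Fact~\ref{fact:sq}, $0.89\le0.33+q^3n^{-K/2}$, and so $q\ge n^{\Omega(K)}$. This proves Theorem~\ref{thm:agnostic-lb}.\qed

\begin{remark}[Parities of any size]
The reduction also works with $\ell=1$, and so handles parities of size $m$ with $s,1/\eps=\mathrm{poly}(m)$. For a parity of unknown size, we can try each size in turn, multiplying the label by fresh variables to make the size a multiple of $4$ that is at least $24$. A learner with error $\opt+2\eta+\eps$ and running time quasipolynomial in $n$, $s$, and $1/\eps$ would therefore solve the unrestricted noisy parity problem in time $2^{\mathrm{polylog}(n)}$.
\end{remark}

\end{document}
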